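# COMPLETE-DATA LEARNERS WITH MISSING RESPONSE: SHARP BLACK-BOX THRESHOLDS FOR BEST LINEAR PREDICTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally robust estimation of a Best Linear Predictor with response missing at random requires learning the regression function from a selected sample. This paper determines what is possible when the learner's rate is known only for data without missingness. We assume a bounded response, strong overlap, and a stable dictionary of norm $n^{o(1)}$. The propensity score is estimated at rate $n^{-a}$ in $L^q$, and the learner has rate $n^{-b}$ under the population covariate law and any bounded noise, where $0<a,b<1/2$. We find the exact minimax exponent for estimators that use the learner as a black box, for every $q\ge 2$ and every query budget $\mathrm{poly}(n)\exp(n^\gamma)$. With polynomially many queries and mean square convergence ($q=2$), root-$n$ inference is possible if $a(1+2b)>1/2$, and impossible in the worst case if $a(1+2b)<1/2$. For equal rates, the familiar threshold $1/4$ becomes $(\sqrt5-1)/4\approx0.309$. With uniform convergence ($q=\infty$), a bounded number of refits restores the usual condition $a+b>1/2$. If one-way functions secure against polynomial-size circuits exist, the lower bounds for polynomially many queries extend to all polynomial-time estimators, including those that know the learner's code.

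*Key words and phrases.* Missing at random, locally robust estimation, black-box learner, minimax lower bound, computational-statistical gap.

## 1. Introduction

Two-step estimators for missing data are attractive because they ask little of the first step. For the Best Linear Predictor (BLP), Chernozhukov and Semenova [1] ask that the propensity score and the regression function converge in mean square faster than $n^{-1/4}$. In discussing their Assumption 3.4, they also point out a difficulty. The covariates of the complete cases do not follow the population law, so a regression rate proved without missingness cannot simply be quoted. They give a separate argument for the lasso. For a learner whose analysis relies on, say, independent or Gaussian covariates, no such argument may be available. We ask whether the rate without missingness is enough on its own, if the estimator may process the data in any way before passing them to the learner.

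This paper answers the question at the level of exponents, for a bounded response and a slowly growing dictionary. The answer depends on the feature emphasized in [1], namely that the propensity score converges only in mean square. Suppose its rate is $n^{-1/4}$, and so is the learner's complete-data rate. Then the best worst-case exponent for BLP with polynomially many queries to the learner is $3/8$. If the propensity score converges uniformly at the same rate, the exponent is $1/2$.

The closest earlier work concerns the optimality of doubly robust estimators [2, 3]. Their product rate cannot be improved when the two fitted functions come with nothing but error bounds [4, 5]. Faster rates are possible if one can optimize over a function class of known complexity [6]. In these results the regression guarantee already applies to the observed sample. Regression on doubly robust pseudo-outcomes [7] is a standard way to obtain such a guarantee, but its analyses assume stability of the learner [8] or excess risk bounds for the plug-in loss [9]. Rejection sampling transfers any learner when the propensity score is known [10], and [11] transfers distribution-specific learners to laws that decompose into few pieces from the base family. Computational limits under missingness not at random are studied in [12].

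Our proofs borrow three ideas. Generating many candidate fits and validating them is used in [11, 13]. Cancelling a signal by correlated perturbations of the two nuisance functions follows [14]. Placing a cryptographic key in the examples, so that a large sample makes learning easy, goes back to [15, 16].

The paper makes three contributions. First, we transfer a complete-data rate to missing data without any stability assumption, by refitting the learner on pseudo-outcomes with added noise. Second, we construct an example showing that the resulting exponent for BLP is optimal among black-box estimators, for every norm and every query budget. This lower bound is unconditional. Third, under a standard cryptographic assumption, the example defeats every polynomial-time estimator. These are worst-case statements over learners. If a learner's rate is known to survive bounded changes of the covariate density, it can be fitted on the complete cases and none of this loss occurs.

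Section 2 describes the model and the estimators. Section 3 gives the attainable rates. Section 4 gives the example, the matching lower bounds, and the resulting thresholds. Proofs are in Sections 5–7.

## 2. Set-Up

We use the model of [1] and replace its assumption on the fitted regression function by an assumption on the learner. Throughout, $a,b\in(0,1/2)$, $q\in[2,\infty]$, $\gamma\ge0$ and $\Gamma\ge2$ are known constants.

### 2.1. Model for BLP with a Complete-Data Learner

We observe $N$ i.i.d. copies of $(x,\Delta,\Delta y)$, where $\Delta\in\{0,1\}$ indicates that $y$ is observed. Let $g(x)=\mathbb E[y|x]$ and $s(x)=\mathbb E[\Delta|x]$. Norms $\|\cdot\|_q$ of functions refer to the population law $P_x$ of $x$. For a dictionary $p(x)\in R^k$, define

$$Q=\mathbb E\,p(x)p(x)',\qquad \beta=Q^{-1}\mathbb E\,p(x)y,\qquad r(x)=g(x)-p(x)'\beta .$$

The scale of the propensity score is a known number $\pi=\pi_N\le1/2$, which may vanish. We put $n=N\pi$, the order of the number of complete cases, and assume $n\to\infty$ and $N\le n^{O(1)}$.

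**Assumption 2.1** (Missingness at random and overlap). *$|y|\le1$, $\Delta$ is independent of $y$ given $x$, and $\pi/\Gamma\le s(x)\le\Gamma\pi$.*

**Assumption 2.2** (Dictionary). *The eigenvalues of $Q$ are at least $1/\Gamma$, and $\sup_x\|p(x)\|\le\xi_k$ for a sequence $1\le\xi_k=n^{o(1)}$.*

**Assumption 2.3** (Propensity score rate). *A function $\widehat s$ is given with $\pi/\Gamma\le\widehat s(x)\le\Gamma\pi$ and $\|\widehat s-s\|_q\le\Gamma\pi n^{-a}$.*

If $\widehat s$ is fitted on an independent sample, we condition on that sample. The case considered in [1] is $q=2$.

A *learner* $\mathcal A$ maps a finite list of pairs $(x_i,z_i)$, and a seed if it is randomized, to a function with values in $[-1,1]$. Put $B=30\Gamma^4/\pi$.

**Assumption 2.4** (Complete-data rate). *Let $B\le m\le N$, and let $(x_i,z_i)_{i\le m}$ be i.i.d. from any law with $x_i\sim P_x$, $\mathbb E[z_i|x_i]=g(x_i)$, $|z_i|\le B$ and $\mathbb E[z_i^2|x_i]\le B$. Then the output $\widehat g$ of $\mathcal A$ satisfies*

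$$\mathbb E\|\widehat g-g\|_2^2\le\Gamma(B/m)^{2b}.$$

For fixed $\pi$, this is the usual rate $m^{-b}$ for bounded responses. For vanishing $\pi$, it also requires the rate to scale with the noise level as displayed. Nothing is assumed about the learner under any other covariate law or regression function.

We call an instance, consisting of a law, a dictionary, $\widehat s$ and $\mathcal A$, *admissible* if Assumptions 2.1–2.4 hold.

**Definition 2.1** (Black-box estimator). *A query submits a training list, a seed and a point $x$, and returns the learner's prediction at $x$. An estimator has budget $\gamma$ if it depends on the learner only through at most $N^{O(1)}\exp(n^\gamma)$ queries. The queries may be adaptive, the training lists are arbitrary, and all other computation is unrestricted.*

Budget $\gamma=0$ means polynomially many queries.

### 2.2. Estimators

For a function $f$ with values in $[-1,1]$, define the pseudo-outcome

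$$\tilde y(f)=f(x)+\frac{\Delta}{\widehat s(x)}\,(y-f(x)).$$

Let $D=2\Gamma^2/\sqrt\pi$. Let $R=1$ if $\gamma=0$, and $R=\lceil\exp(n^\gamma)\rceil$ otherwise.

**Definition 2.2** (Perturbed refitting). *Fix $J\ge1$ and $t_1,\dots,t_J\in(0,1)$. Set $\widehat g_0=0$. For $j=1,\dots,J$:*

1. *Take $m_j=\lceil Bn^{t_j}\rceil$ unused observations, complete or not.*
2. *For each of $R$ independent draws of fair signs $(\zeta_i)_{i\le m_j}$ and of the seed, fit $\mathcal A$ to the pairs $(x_i,\ \tilde y_i(\widehat g_{j-1})+D\zeta_i)$.*
3. *Let $\widehat g_j$ be the fit $f$ that minimizes $\sum_i\Delta_i(y_i-f(x_i))^2$ over $\lceil N/\log n\rceil$ further unused observations.*

**Definition 2.3** (Locally Robust Estimator). *With $\mathcal I$ the set of observations still unused, define*

$$\widehat\beta=\Big(\sum_{i\in\mathcal I}p(x_i)p(x_i)'\Big)^{-1}\sum_{i\in\mathcal I}p(x_i)\,\tilde y_i(\widehat g_J).$$

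The second stage is that of [1]. The first stage uses $o(N)$ observations and $JR$ fits. The estimator makes $O(RN)$ queries, so it has budget $\gamma$.

The added signs take the place of a stability assumption. The pseudo-outcomes are slightly biased, and a slight tilt of the signs would cancel the bias. On a sample too small to detect that tilt, the learner must behave as it would on unbiased data.

## 3. Asymptotic Theory for the Refitted Estimator

Put $\kappa=1-2/q\in[0,1]$ and define, for $e\ge0$,

$$\phi(e)=\max\{e,\ a+\kappa e\},\qquad \Phi(e)=b\,(\gamma+2\phi(e)).$$

These functions describe one round of refitting. A regression error $n^{-e}$ gives pseudo-outcomes with bias of order at most $n^{-\phi(e)}$. The learner can then be used on about $Bn^{\gamma+2\phi(e)}$ observations, and it returns an error of about $n^{-\Phi(e)}$.

The map $\Phi$ is nondecreasing and Lipschitz with constant $2b<1$. Hence $\Phi(e)-e$ is strictly decreasing, and it vanishes at

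$$e^*=\max\Big\{\frac{b(2a+\gamma)}{1-2b\kappa},\ \frac{b\gamma}{1-2b}\Big\}.$$

The minimax exponent will be

$$\rho^*=\min\{1/2,\ a+b,\ a+e^*\}.\tag{3.1}$$

If $\gamma\ge1-2b$, then $e^*\ge b$. Budgets above $1-2b$ therefore do not change (3.1), and in this section we take $\gamma\le1-2b$.

**Theorem 3.1** (Transfer of the regression rate). *Let $0<e<\min\{b,e^*\}$. There are $J$ and $t_1,\dots,t_J$, depending only on $(a,b,q,\gamma,e)$, such that*

$$\mathrm P(\|\widehat g_J-g\|_2\le n^{-e})\to1$$

*uniformly over admissible instances.*

Let $\psi=\Delta(y-g(x))/s(x)+r(x)$ and $\Omega=\pi Q^{-1}\mathbb E[pp'\psi^2]Q^{-1}$. The function $Q^{-1}p\psi$ is the efficient influence function, as in [1].

**Theorem 3.2** (Rate and asymptotic normality). *With $e$ and the first stage as in Theorem 3.1, uniformly over admissible instances,*

$$\widehat\beta-\beta=Q^{-1}\frac1{|\mathcal I|}\sum_{i\in\mathcal I}p(x_i)\psi_i+O_P(\xi_kn^{-a-e})+o_P(n^{-1/2})\tag{3.2}$$

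*in Euclidean norm. Consequently:*

*(i) For every $\rho<\rho^*$, one can choose $e$ so that $\|\widehat\beta-\beta\|=o_P(n^{-\rho})$.*

*(ii) If $a+\min\{b,e^*\}>1/2$, one can choose $e$ so that*

$$\sqrt n\,\frac{\alpha'(\widehat\beta-\beta)}{\sqrt{\alpha'\Omega\alpha}}\to_d N(0,1)$$

*for all unit vectors $\alpha$ with $\alpha'\Omega\alpha$ bounded away from zero.*

The role of the norm can be seen from the bias of the pseudo-outcome, which is the product of the two first-stage errors. Under uniform convergence of $\widehat s$, every improvement of the regression fit reduces the bound on this product, and refitting makes progress. Under mean square convergence, both errors may be of order one on the same small set. The $L^2$ norm of their product is then as large as that of either factor.

**Remark 3.1.** For $q=2$ and $\gamma=0$ we have $e^*=2ab$. In this case it suffices that the learner have rate $m^{-b}$, for $m\le n$, under the true law of $(x,y)$ alone, even if $\pi\to0$. Following [10], keep each complete case with probability $\pi/(\Gamma\widehat s(x))$. The kept cases are i.i.d., with density proportional to $s/\widehat s$ relative to the law of $(x,y)$. For $t<2a$, the first $\lfloor n^t\rfloor$ of them have chi-square divergence at most $(1+O(n^{-2a}))^{n^t}-1\to0$ from a sample without missingness. One fit on them thus gives any exponent $e<2ab$. The lower bounds below also cover this weaker assumption, by Lemma 7.1 with $B'=1$.

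## 4. Lower Bounds

We now show that $\rho^*$ cannot be increased. This is already so for the mean of a binary response with a known covariate law. In all our instances, $k=1$, $p\equiv1$ and $\widehat s\equiv\pi$.

### 4.1. The Example

Fix integers $J\ge0$ and $\ell\ge1$. The covariate is $x=(\tau,\iota,\omega,w)$, with independent components:

- $\tau\in\{0,\dots,J\}$ is a stratum, with $\mathrm P(\tau=j)=\mu_j$;
- $\iota$ is uniform on the $2\ell$ signed coordinate vectors of $R^\ell$;
- $\omega$ is a fair sign, and $w$ is uniform on $\{\pm1\}^\ell$.

The unknown parameters are a sign $\theta$ and *keys* $K_0,\dots,K_J\in\{\pm1\}^\ell$. Given functions $F_j:\{\pm1\}^\ell\times\{\pm1\}^\ell\to\{\pm1\}$, define two signs on stratum $j$:

$$\sigma=\omega F_j(K_j,w),\qquad h=\begin{cases}\theta,&j=0,\\ K_{j-1}'\iota,&j\ge1.\end{cases}$$

For amplitudes $u_j,v_j\in(0,1/4]$, let $y\in\{\pm1\}$ and $\Delta$ be conditionally independent given $x$, with

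$$g(x)=v_j(\sigma+u_jh),\qquad s(x)=\pi(1-u_j\sigma h).\tag{4.1}$$

Then $\beta=\mathbb Ey=\theta\mu_0u_0v_0$.

The key that determines $\sigma$ in one stratum appears as the vector of main effects of $\iota$ in the next. Without missingness, it can be read from marginal correlations.

**Definition 4.1** (Screening learner). *Given $(x_i,z_i)_{i\le m}$, put*

$$\widehat\theta=\operatorname{sign}\sum_iz_i,\qquad \widehat K_{j-1}=\operatorname{sign}\sum_{i:\tau_i=j}z_i\iota_i\quad(1\le j\le J),\qquad\widehat K_J=(1,\dots,1),$$

*with signs taken coordinatewise and $\operatorname{sign}0=1$. Return the function $g$ in (4.1) at these parameter values.*

Selection cancels the main effects exactly. Since $\sigma^2=h^2=1$, we have $sg=\pi v_j(1-u_j^2)\sigma$. Thus, for $t=\pm1$,

$$\mathrm P(\Delta=1,y=t\,|\,x)=\frac\pi2\Big[1+\sigma\{tv_j(1-u_j^2)-u_jh\}\Big].\tag{4.2}$$

To an observer who cannot predict $\sigma$, stratum $j$ looks like pure noise, whatever $h$ is. Reading $\theta$ then requires $K_0$, reading $K_0$ requires $K_1$, and so on up to $K_J$, which is recorded nowhere. In Section 7 we make the strata successively rarer, at a speed that lets the screening learner keep its complete-data rate.

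### 4.2. Black-Box and Polynomial-Time Estimators

**Theorem 4.1** (Black-box lower bound). *Let $\gamma\ge0$ and $\rho>\rho^*$. For every estimator $\check\beta$ with budget $\gamma$, there is a sequence of admissible instances along which*

$$\liminf_{n\to\infty}\mathrm P(|\check\beta-\beta|>n^{-\rho})\ge1/2.\tag{4.3}$$

Theorems 3.2 and 4.1 are our main result: $\rho^*$ is the minimax exponent at every budget. One may still hope to do better by inspecting the learner. For polynomial-time estimators, the next assumption rules this out.

**Assumption 4.1** (Pseudorandom labels). *There is a function $F(K,w)\in\{\pm1\}$ of $K,w\in\{\pm1\}^\ell$, computable in time polynomial in $\ell$, with the following property. Let $K,w_1,w_2,\dots$ be independent and uniform, and let $\chi_i$ be $F(K,w_i)$, flipped independently with probability $1/4$. For any circuits of size polynomial in $\ell$, the probability of accepting the pairs $(w_i,\chi_i)$ changes by $o(1)$ when the $\chi_i$ are replaced by independent fair signs.*

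Suppose one-way functions secure against polynomial-size circuits exist. By [17, 18], there is then a polynomial-time $F$ such that polynomial-size circuits with oracle access cannot distinguish $F(K,\cdot)$ from a uniformly random function. This implies Assumption 4.1, because a random function has independent fair values at distinct points.

A concrete choice is $F(K,w)=\prod_{l:K_l=-1}w_l$. For it, Assumption 4.1 is the usual hardness assumption for parity with noise [19]. The regression function in each stratum is then a linear function plus a single interaction.

**Theorem 4.2** (Polynomial-time lower bound). *Let Assumption 4.1 hold, and let $\rho$ exceed the value of $\rho^*$ at $\gamma=0$. There are a polynomial-time learner and a family of laws, admissible with this learner, such that every estimator computed by randomized circuits of size $N^{O(1)}$ satisfies (4.3) along some sequence of laws in the family. The estimator may depend on the learner and on the family.*

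### 4.3. Thresholds for Root-$n$ Inference

**Corollary 4.1** (Polynomially many queries). *For $\gamma=0$, the minimax exponent is $\min\{1/2,\rho_q\}$, where*

$$\rho_q=a+\frac{2ab}{1-2b+4b/q}.$$

*If $\rho_q>1/2$, a bounded number of fits gives the normal limit in Theorem 3.2. If $\rho_q<1/2$, no estimator with budget zero is uniformly root-$n$ consistent. Under Assumption 4.1, neither is any polynomial-time estimator.*

| Norm for $\widehat s$ | $\rho_q$ | Exponent at $a=b=1/4$ | Threshold when $a=b$ |
|---|---|---|---|
| $L^2$ | $a(1+2b)$ | $3/8$ | $(\sqrt5-1)/4\approx0.309$ |
| $L^4$ | $a(1+b)/(1-b)$ | $5/12$ | $(\sqrt{17}-3)/4\approx0.281$ |
| $L^\infty$ | $a/(1-2b)$ | $1/2$ | $1/4$ |

Table 1. Exponents and root-$n$ thresholds with polynomially many queries.

Table 1 also limits the usual trade between the two rates. Since $a(1+2b)<2a$, no complete-data exponent $b<1/2$ compensates in the worst case for a mean square propensity exponent $a\le1/4$. Under uniform convergence, any $a>0$ is compensated by $b>1/2-a$.

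**Corollary 4.2** (Cost of restoring the $n^{-1/4}$ rule). *Let $q=2$ and $1/4<a=b<(\sqrt5-1)/4$, and put $\gamma_0=1/(2a)-1-2a>0$. The normal limit in Theorem 3.2 is attainable with any budget $\gamma>\gamma_0$. No estimator with budget $\gamma<\gamma_0$ is uniformly root-$n$ consistent.*

In this range the data contain enough information for root-$n$ inference, and the obstacle is computational. As $a$ decreases to $1/4$, the critical budget $\gamma_0$ increases to $1/2$, which corresponds to $\exp(\sqrt n)$ queries. We do not settle the boundary cases $\rho_q=1/2$ and $\gamma=\gamma_0$, and our upper bounds do not cover dictionaries of polynomial size.

## 5. Appendix

### 5.1. Notation

Constants in $\lesssim$ and $O(\cdot)$ depend only on $\Gamma$ and the fixed exponents. All stochastic orders are uniform over admissible instances. We use Bernstein's inequality in the following form. If $\bar X$ is the mean of $m$ i.i.d. variables with variance at most $V$ and $|X-\mathbb EX|\le C$, then each tail of $\bar X-\mathbb EX$ at distance $\epsilon$ has probability at most $\exp\{-m\epsilon^2/(2V+2C\epsilon/3)\}$.

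Put $U=s/\widehat s-1$. By Assumptions 2.1 and 2.3, $|U|\le\Gamma^2$ and $\|U\|_q\le\Gamma^2n^{-a}$.

### 5.2. Tools

**Lemma 5.1** (Pseudo-outcomes). *Let $|f|\le1$ and $\|f-g\|_2\le n^{-e}$ with $e\ge0$. Put $d=U(g-f)$. Then*

$$\mathbb E[\tilde y(f)|x]=g+d,\qquad |d|\le D,\qquad\|d\|_2\le2\Gamma^2n^{-\phi(e)}.$$

*For any random sign $\zeta$, the variable $z=\tilde y(f)+D\zeta$ satisfies $|z|\le B$ and $\mathbb E[z^2|x]\le B$.*

*Proof.* The conditional mean follows from missingness at random. The bound on $|U|$ gives $|d|\le2\Gamma^2\le D$ and $\|d\|_2\le\Gamma^2n^{-e}$. Since $1/q+\kappa/2=1/2$ and $|g-f|\le2$, Hölder's inequality also gives

$$\|d\|_2\le\|U\|_q\|g-f\|_{2/\kappa}\le\Gamma^2n^{-a}\,2^{1-\kappa}n^{-\kappa e}.$$

Finally, $|z|\le1+2\Gamma\Delta/\pi+D\le B$, and hence $\mathbb E[z^2|x]\le3(1+4\Gamma^3/\pi+4\Gamma^4/\pi)\le B$. ■

**Lemma 5.2** (Validation). *Let $\widehat f$ minimize $\sum_{i\le N'}\Delta_i(y_i-f(x_i))^2$ over $R$ fixed functions bounded by one. For $t>0$, with probability at least $1-2Re^{-t}$,*

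$$\|\widehat f-g\|_2^2\le3\Gamma^2\min_f\|f-g\|_2^2+\frac{280\,\Gamma t}{N'\pi}.$$

*Proof.* Let $W_f=\Delta\{(y-f)^2-(y-g)^2\}$. Then $|W_f|\le4$, $\mathbb EW_f=\mathbb E\,s(f-g)^2$, and $\mathbb EW_f^2\le16\,\mathbb EW_f$. Bernstein's inequality and a union bound give, with the stated probability,

$$|\bar W_f-\mathbb EW_f|\le\tfrac12\mathbb EW_f+70t/N'\quad\text{for all }f.$$

On this event, $\mathbb EW_{\widehat f}\le3\min_f\mathbb EW_f+280t/N'$. The bounds on $s$ complete the proof. ■

## 6. Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.*

Step 1. Choice of sample sizes. Since $e<e^*$, we can choose $J$ with $e/J<\Phi(e)-e$. Put $e_j=je/J$. Because $\Phi(\cdot)-(\cdot)$ is decreasing, $e_j<\Phi(e_{j-1})$. Also $e_j<b$. We can therefore choose $t_j$ with

$$e_j/b<t_j<\min\{1,\ \gamma+2\phi(e_{j-1})\}.\tag{6.1}$$

We show by induction that $\|\widehat g_j-g\|_2\le n^{-e_j}$ with probability tending to one. This holds for $j=0$. For round $j$, condition on the earlier rounds and suppose that the bound holds for $j-1$. Let $d$ be given by Lemma 5.1 with $f=\widehat g_{j-1}$, and let $\mathcal D$ denote the $m_j$ training observations.

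Step 2. Tilted signs. Let $\mathrm P_0$ be the actual law of $\mathcal D$ and of one draw of the signs and seed. Define $\mathrm P_1$ by changing only the signs: given $\mathcal D$, they are independent with means $-d(x_i)/D$. By Lemma 5.1, the training pairs under $\mathrm P_1$ are i.i.d. and meet all the conditions of Assumption 2.4.

Choose $e'\in(e_j,bt_j)$, and let $G$ be the event that the fit is within $n^{-e'}$ of $g$ in $L^2$. Markov's inequality gives $\mathrm P_1(G^c)\le\Gamma n^{2e'-2bt_j}\to0$. The law of $\mathcal D$ is the same under both measures, so $\mathrm P_1(G|\mathcal D)=1-o_P(1)$ under either.

Step 3. Return to fair signs. The likelihood ratio of $\mathrm P_1$ to $\mathrm P_0$ is $L=\prod_i(1-\zeta_id(x_i)/D)$. With $S=\sum_id(x_i)^2/D^2$,

$$\mathbb E_0[L^2|\mathcal D]=\prod_i\big(1+d(x_i)^2/D^2\big)\le\exp(S).$$

By Lemma 5.1 and (6.1), $\mathbb ES\lesssim n^{t_j-2\phi(e_{j-1})}=o(n^\gamma)$. The Cauchy–Schwarz inequality yields

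$$\mathrm P_0(G|\mathcal D)\ge\mathrm P_1(G|\mathcal D)^2\exp(-S)=(1-o_P(1))\exp(-o_P(n^\gamma)).\tag{6.2}$$

If $\gamma=0$, the right side tends to one in probability, and the induction step is complete.

Step 4. Selection when $\gamma>0$. By (6.2), $R\,\mathrm P_0(G|\mathcal D)\to\infty$ in probability. The $R$ fits are independent given $\mathcal D$, so with probability tending to one, at least one is within $n^{-e'}$ of $g$. Apply Lemma 5.2 conditionally on the fits, with $t=2n^\gamma$. With probability tending to one,

$$\|\widehat g_j-g\|_2^2\lesssim n^{-2e'}+n^{\gamma-1}\log n=o(n^{-2e_j}),$$

since $1-\gamma\ge2b>2e_j$. ■

*Proof of Theorem 3.2.* Condition on the first stage, on the event that $V=g-\widehat g_J$ has $\|V\|_2\le n^{-e}$. Write $\mathbb E_{\mathcal I}$ for the average over $\mathcal I$, and note that $|\mathcal I|/N\to1$. We have

$$\tilde y(\widehat g_J)-p'\beta=\psi+\eta,\qquad\eta=\Big(\frac\Delta{\widehat s}-1\Big)V+\frac\Delta sU(y-g).$$

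Here $\mathbb E[\eta|x]=UV$ and $\mathbb E\eta^2\lesssim(n^{-2a}+n^{-2e})/\pi$. Also $\mathbb Ep\psi=0$ and $\mathbb E\psi^2\lesssim1/\pi$. The Cauchy–Schwarz and Chebyshev inequalities give

$$\|\mathbb E_{\mathcal I}p\eta\|=O_P\big(\xi_kn^{-a-e}+\xi_kn^{-1/2}(n^{-a}+n^{-e})\big),$$

$$\|\mathbb E_{\mathcal I}p\psi\|=O_P(\xi_kn^{-1/2}),\qquad\|\mathbb E_{\mathcal I}pp'-Q\|=O_P(\xi_k^2N^{-1/2}).$$

Substitute these bounds in $\widehat\beta-\beta=(\mathbb E_{\mathcal I}pp')^{-1}\mathbb E_{\mathcal I}p(\psi+\eta)$. Assumption 2.2 then gives (3.2). Part (i) follows by taking $e$ close to $\min\{b,e^*\}$.

For (ii), take $e$ with $a+e>1/2$, so that the remainder is $o_P(n^{-1/2})$. Since $\|\beta\|\le\sqrt\Gamma$, we have $|\psi|\lesssim\xi_k/\pi$. Each summand of $\sqrt n\,\alpha'Q^{-1}\mathbb E_{\mathcal I}p\psi$ is therefore bounded by $O(\xi_k^2/\sqrt n)=o(1)$. The variance of the sum is $(N/|\mathcal I|)\alpha'\Omega\alpha$, and Lindeberg's theorem applies. ■

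## 7. Proofs of Theorems 4.1 and 4.2

If $\rho>1/2$, take $s\equiv\pi$, $g\equiv\pm2n^{-\rho}$, $y\in\{\pm1\}$, and the learner that always returns zero. Both instances are admissible for large $n$. The Kullback–Leibler divergence between their samples is $O(n^{1-2\rho})\to0$, which gives (4.3) for every estimator. From now on, $\rho^*<\rho\le1/2$.

### 7.1. Parameters of the Example

Choose $\lambda_0$ with

$$\min\{b,e^*\}<\lambda_0<\rho-a,$$

and write $\lambda_j=\lambda_0+j\delta$, where $\delta$ and $J$ are chosen as follows.

- If $\lambda_0>e^*$, put $\delta=(\lambda_0-\Phi(\lambda_0))/2>0$ and fix $J$ with $\lambda_J>b$.
- Otherwise $\lambda_0>b$, and we put $\delta=1$ and $J=0$.

Let $\ell=\lceil n^{\gamma+\delta}\rceil$ and $c=1/(4J+4)$. For $1\le j\le J$, set

$$\mu_j=n^{-2\lambda_j},\qquad u_j=c\,n^{\lambda_j-\phi(\lambda_j)},\qquad v_j=1/4.$$

For stratum zero, set

$$\mu_0=1-\sum_{j\ge1}\mu_j,\qquad u_0=c\,n^{-a},\qquad v_0=n^{-\lambda_0}/4.$$

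For large $n$, $\mu_0\ge1/2$ and

$$|\beta|=\mu_0u_0v_0\ge c\,n^{-a-\lambda_0}/8>n^{-\rho}.\tag{7.1}$$

Rounding $u_j$, $v_j$ and $\mu_1,\dots,\mu_J$ down to powers of two changes only constants, so they may be taken to have short binary descriptions.

**Lemma 7.1** (Admissibility). *For large $n$, the example with the screening learner is admissible for all $F_j$, all keys and both values of $\theta$. More generally, let $B'\ge1$ and $B'\le m\le B'n$. If the training pairs satisfy the distributional conditions of Assumption 2.4 with $B'$ in place of $B$, then $\mathbb E\|\widehat g-g\|_2^2\le(B'/m)^{2b}$.*

*Proof.*

Step 1. Propensity score. Assumptions 2.1 and 2.2 hold because $u_j,v_j\le1/4$ and $p\equiv1$. For $j\ge1$,

$$u_j\mu_j^{1/q}=c\,n^{\kappa\lambda_j-\phi(\lambda_j)}\le c\,n^{-a}.$$

The same bound holds for $j=0$. Hence $\|s-\pi\|_q\le\pi\sum_ju_j\mu_j^{1/q}\le\pi n^{-a}$, which gives Assumption 2.3.

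Step 2. Recovery of the keys. Put $M=m/B'\in[1,n]$. For $j\ge1$ and a coordinate $l\le\ell$, consider the variable $K_{j-1,l}\,z\,\iota_l\,1\{\tau=j\}$. Its mean is $\mu_ju_jv_j/\ell$, because the term containing $\sigma$ averages to zero over $\omega$. Its second moment is at most $B'\mu_j/\ell$, and its absolute value is at most $B'$. Bernstein's inequality and a union bound give

$$\mathrm P(\widehat K_{j-1}\ne K_{j-1})\le\ell\exp\Big(-\frac{M\mu_ju_j^2v_j^2}{4\ell}\Big).$$

For $t>0$ we have

$$\min\{1,\ell\exp(-t)\}\le\min\{1,(1+\log\ell)/t\}\le\{(1+\log\ell)/t\}^{2b}.$$

Since $\mu_ju_j^2v_j^2=c^2n^{-2\phi(\lambda_j)}/16$, it follows that

$$n^{-2\lambda_{j-1}}\mathrm P(\widehat K_{j-1}\ne K_{j-1})\lesssim M^{-2b}\,n^{2\{\Phi(\lambda_j)+b\delta-\lambda_{j-1}\}}\log n.\tag{7.2}$$

Now $\Phi(\lambda_j)\le\Phi(\lambda_{j-1})+2b\delta$ and $\lambda_{j-1}-\Phi(\lambda_{j-1})\ge2\delta$. The exponent of $n$ in (7.2) is therefore at most $2(3b-2)\delta\le-\delta$. Thus (7.2) is $o(1)M^{-2b}$, uniformly in $M$.

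Step 3. Mean square error. On stratum $j$, a wrong $\sigma$ changes $g$ by at most $2v_j$, and a wrong $h$ by at most $2u_jv_j$. Also $\mu_jv_j^2\le n^{-2\lambda_j}/16$ for every $j$. Summing over strata gives

$$\mathbb E\|\widehat g-g\|_2^2\le n^{-2\lambda_J}+\sum_{j=1}^Jn^{-2\lambda_{j-1}}\mathrm P(\widehat K_{j-1}\ne K_{j-1})+16\beta^2\,\mathrm P(\widehat\theta\ne\theta).$$

The first term is $o(1)M^{-2b}$ because $\lambda_J>b$ and $M\le n$. The sum is $o(1)M^{-2b}$ by Step 2. Since $\mathbb Ez=\beta$ and $\mathbb Ez^2\le B'$, Chebyshev's inequality bounds the last term by

$$16\min\{\beta^2,1/M\}\le16|\beta|^{2-4b}M^{-2b}=o(1)M^{-2b}.$$

This proves the stated bound. Assumption 2.4 follows because $N\le Bn$. ■

### 7.2. Removing the Strata One at a Time

Draw the keys independently and uniformly. Call a stratum *null* if its observations are generated with $s=\pi$ and $g=0$. For fixed $\theta$ and $0\le j\le J+1$, let $H_j$ be the experiment in which strata $0,\dots,j-1$ follow (4.1) and all other strata are null. The learner is the same in all these experiments, since it does not depend on $\theta$ or the keys.

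The experiment $H_{J+1}$ is the true one, and $H_0$ does not depend on $\theta$. It suffices to prove, for both values of $\theta$ and each $j\le J$, that

$$\mathrm P_{H_{j+1}}(\check\beta\ge0)-\mathrm P_{H_j}(\check\beta\ge0)\to0.\tag{7.3}$$

Indeed, $J$ is fixed, so for a fair $\theta$, (7.3) implies that $\operatorname{sign}\check\beta\ne\theta$ with probability $1/2+o(1)$. On that event, $|\check\beta-\beta|\ge|\beta|>n^{-\rho}$ by (7.1). Some realization of the random parameters has at least this error probability, and it is admissible by Lemma 7.1.

In $H_{j+1}$, stratum $j+1$ is null or absent. The key $K_j$ therefore enters the data only through the values $F_j(K_j,w_i)$ in stratum $j$. Both proofs use this fact.

*Proof of Theorem 4.1.* Draw $F_0,\dots,F_J$ as independent tables of fair signs, with rows indexed by keys. A prediction of the screening learner depends on the tables through a single entry, whose position is determined by the query. We may thus suppose that the estimator reads at most $T=N^{O(1)}\exp(n^\gamma)$ entries.

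Let $H'$ be the experiment $H_{j+1}$ with one change: the data in stratum $j$ use an independent uniformly random function $f$ in place of $F_j(K_j,\cdot)$. In $H'$, the key $K_j$ is independent of the data and the tables. The estimator therefore reads row $K_j$ of $F_j$ with probability at most $T2^{-\ell}$. Overwriting that row by $f$ turns $H'$ into $H_{j+1}$, and it leaves the estimator's output unchanged unless that row is read.

Next, the points $w_1,\dots,w_N$ are distinct except with probability at most $N^22^{-\ell}$. Condition on covariates with distinct $w_i$, on the keys and on the tables. In $H'$, the signs $\sigma_i$ in stratum $j$ are then independent and fair. Averaging (4.2) over them gives exactly the null law, so the conditional experiment is that of $H_j$.

The difference in (7.3) is thus at most $(T+N^2)2^{-\ell}$ in absolute value. It tends to zero because $\ell\ge n^{\gamma+\delta}$ and $N\le n^{O(1)}$. ■

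*Proof of Theorem 4.2.* Take $\gamma=0$, and let every $F_j$ be the function $F$ of Assumption 4.1. The screening learner then runs in polynomial time.

Given $N$ pairs $(w_i,\chi_i)$, simulate a sample as follows. Draw $K_0,\dots,K_{j-1}$ and the remaining covariates. Generate the strata below $j$ from (4.1), and make the strata above $j$ null. In stratum $j$, generate $(\Delta_i,\Delta_iy_i)$ from (4.2) with $\sigma$ replaced by $2\omega_i\chi_i$. The two probabilities in (4.2) remain nonnegative because $u_j+v_j\le1/2$, and their sum is at most $3\pi/2<1$.

Suppose the $\chi_i$ are the noisy labels for a uniform key $K$. Then $\mathbb E[2\chi_i|K,w_i]=F(K,w_i)$. Since (4.2) is affine in $\sigma$ and the flips are independent, the simulated sample has law $H_{j+1}$, with $K_j=K$. If the $\chi_i$ are fair signs, it has law $H_j$.

Run the estimator on the simulated sample and accept if $\check\beta\ge0$. This is a circuit of size polynomial in $N$, and hence in $\ell$. Specifying the sampling probabilities to $O(\log N)$ digits changes the sample law by $o(1)$ in total variation, and the circuit's random bits can be fixed by averaging. If (7.3) failed along a subsequence, these circuits would contradict Assumption 4.1. ■

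*Proof of Corollaries 4.1 and 4.2.* For $\gamma=0$, we have $a+e^*=\rho_q$. If $a+b\le1/2$, then $e^*\le2ab/(1-2b)\le b$. Hence $\rho^*=\min\{1/2,\rho_q\}$, and $\rho_q>1/2$ implies $a+b>1/2$. Corollary 4.1 now follows from Theorems 3.2, 4.1 and 4.2.

For $q=2$, $a=b$ and $\gamma\le1-2a$, we have $e^*=a(2a+\gamma)$. Thus $a+e^*-1/2=a(\gamma-\gamma_0)$. Since $a>1/4$, we also have $a+b>1/2$ and $\gamma_0<1-2a$. Corollary 4.2 follows from Theorems 3.2 and 4.1. ■

## References

[1] V. Chernozhukov and V. Semenova. *Best Linear Predictor with Missing Response: Locally Robust Approach.* arXiv:1702.06240, first version, 2017.

[2] J. Robins, A. Rotnitzky, and L. P. Zhao. *Estimation of Regression Coefficients When Some Regressors Are Not Always Observed.* Journal of the American Statistical Association, 89, 1994.

[3] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. *Double/Debiased Machine Learning for Treatment and Structural Parameters.* Econometrics Journal, 21, 2018.

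[4] S. Balakrishnan, E. Kennedy, and L. Wasserman. *The Fundamental Limits of Structure-Agnostic Functional Estimation.* arXiv:2305.04116, 2023.

[5] J. Jin and V. Syrgkanis. *Structure-Agnostic Optimality of Doubly Robust Learning for Treatment Effect Estimation.* arXiv:2402.14264, 2024.

[6] Y. Gu, Q. Yin, T. Cai, and J. Fan. *Optimally Taming Biases in Black-Box Models for Efficient Semiparametric Estimation.* arXiv:2606.06368, 2026.

[7] D. Rubin and M. van der Laan. *A Doubly Robust Censoring Unbiased Transformation.* International Journal of Biostatistics, 3, 2007.

[8] E. Kennedy. *Towards Optimal Doubly Robust Estimation of Heterogeneous Causal Effects.* Electronic Journal of Statistics, 17, 2023.

[9] D. Foster and V. Syrgkanis. *Orthogonal Statistical Learning.* Annals of Statistics, 51, 2023.

[10] B. Zadrozny. *Learning and Evaluating Classifiers under Sample Selection Bias.* ICML, 2004.

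[11] G. Blanc, J. Lange, C. Strassle, and L.-Y. Tan. *A Distributional-Lifting Theorem for PAC Learning.* COLT, 2025. arXiv:2506.16651.

[12] K. Verchand, A. Pensia, S. Haque, and R. Kuditipudi. *High-Dimensional Estimation with Missing Data: Statistical and Computational Limits.* arXiv:2603.16712, 2026.

[13] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. *Realizable Learning Is All You Need.* COLT, 2022.

[14] J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. *Semiparametric Minimax Rates.* Electronic Journal of Statistics, 3, 2009.

[15] S. Decatur, O. Goldreich, and D. Ron. *Computational Sample Complexity.* SIAM Journal on Computing, 29, 1999.

[16] R. Servedio. *Computational Sample Complexity and Attribute-Efficient Learning.* Journal of Computer and System Sciences, 60, 2000.

[17] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. *A Pseudorandom Generator from Any One-Way Function.* SIAM Journal on Computing, 28, 1999.

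[18] O. Goldreich, S. Goldwasser, and S. Micali. *How to Construct Random Functions.* Journal of the ACM, 33, 1986.

[19] A. Blum, M. Furst, M. Kearns, and R. Lipton. *Cryptographic Primitives Based on Hard Learning Problems.* CRYPTO, 1993.
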